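\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Knowledge Is Almost Enough: Sharp Limits on the Value of Information for Impatient Tenants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much a live information feed can help a request that has total-time patience and may jockey between parallel queues. Kiggundu, Han and Schotten considered two M/M/1 queues with one growing backlog, a fixed second backlog and a fixed patience, and argued that all feeds with sublinear error have the same limit. We prove a robustness theorem that is uniform in the patience and the backlogs. It covers any fixed number of M/G/1 queues and every causal feed and policy. For all non-constant service laws of finite mean, the gain over the best one-time choice of queue tends to zero as the backlog $n$ grows. The worst-case gain has exact order $n^{-1/2}$ when service times have a finite moment of order $5/2$, and so in particular for M/M/1. The order $5/2$ cannot be lowered, and we find the optimal exponent for every smaller moment order above one. We also identify the accuracy that a feed needs in order to attain the limit. Sublinear error is not enough.
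\end{abstract}

\section{Introduction}
The study of jockeying between parallel queues includes the early steady-state work of Koenigsberg \cite{Koenigsberg} and is surveyed in \cite{Survey}. Several papers take the viewpoint of a single customer. Whitt \cite{Whitt} showed that the shortest queue can be the wrong choice under general service laws. Hlynka et al.\ \cite{Hlynka} found conditions under which watching the queues before joining lowers the expected sojourn. Dehghanian et al.\ \cite{Dehghanian} studied optimal jockeying between two M/M/1 queues under holding and switching costs. Blanc \cite{Blanc} computed the probability that another queue would have been faster. The work closest to ours is that of Kiggundu, Han and Schotten \cite{KHS}, who compare a Markov estimator (``knowledge'') with a learned policy (``experience'') for impatient edge tenants.

\subsection{Motivation}
The main theorem of \cite{KHS}, Theorem II.2, concerns two M/M/1 queues of unequal rates with backlogs $n\to\infty$ and $m$, where $m$ and the patience $T$ are fixed. It states that, under every feed with error $o(n)$, the reneging probability tends to one and the probability of a successful jockey tends to zero. The feeds thus agree because all of them fail.

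Moreover, the proof bounds the total wait from below by the full wait in the first queue, even for a request that leaves it. If a request that switches at time $t_0$ keeps its remaining patience $T-t_0$, as the model of \cite{KHS} specifies, the limit is different (Proposition~\ref{prop}).

The robustness question is therefore open in the regime where the decision matters: the patience is comparable to the backlogs and several queues offer a real chance of service. There, knowing the future raises the success probability by a constant. We ask how much of that gain can be obtained by watching, learning and jockeying.

\subsection{Contribution of this Paper}
We measure the value of information by the gap between the best adaptive policy and the best one-time choice. This is an additive version of the adaptivity gap of \cite{DGV}.
\begin{itemize}
\item \textbf{Uniform robustness.} The gap vanishes for general service laws of finite mean, uniformly in the patience. The rates may be equal, and no condition is placed on the error of the feed.
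\item \textbf{Sharp rates.} The gap is $\Theta(n^{-1/2})$ under a moment of order $5/2$. Under a moment of order $r\in(1,5/2)$ we find the optimal exponent, whose form changes at $r=2$.
\item \textbf{Inevitability of reneging.} We give a necessary and sufficient condition, which corrects the limit in \cite{KHS}.
\item \textbf{Design guidance.} For two queues with finite variances, one report with error $o(\sqrt n)$ is asymptotically optimal if it is used in a deadline-aware score. This accuracy cannot be relaxed to $O(\sqrt n)$.
\end{itemize}
We know of no earlier vanishing bound on this gap that is uniform in the patience, even for M/M/1. Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:results} applies it to practical feeds, and Section~\ref{sec:end} lists open points. All proofs are in the Appendix.

\section{System Modeling}\label{sec:model}
\subsection{Setup and Assumptions}
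There are $K\ge2$ independent first-come-first-served M/G/1 queues. Queue $i$ has arrival rate $\lambda_i>0$. Its service times are distributed as a positive, non-constant variable $X_i$ of finite mean $1/\mu_i$. Stability is not required. At time $0$ the queue holds $n_i$ \emph{initial jobs}, the first of which is just starting service. Their sizes are the first $n_i$ terms of an i.i.d.\ sequence $X_{i,1},X_{i,2},\dots$

A tagged request with patience $T>0$ joins a queue of its choice at time $0$. It may then make any finite number of moves, each to the tail of another queue and behind any simultaneous arrival. The other jobs stay in their queues. The request \emph{succeeds} if it reaches a server by time $T$, and it reneges otherwise. After either outcome we regard it as remaining in its last queue.

The letters $c,C$ denote positive constants that may change from line to line. They depend on $K$, the arrival rates, the service laws and the moment order under discussion. They never depend on $T$, the backlogs or the policy.

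\subsection{Model of the Knowledge: One Snapshot}
Put
\[
W_i(k)=\sum_{l=1}^kX_{i,l},\qquad Y_i(k)=W_i(k)-\frac{k}{\mu_i},\qquad W_i=W_i(n_i),
\]
and let $F_i$ be the distribution function of $W_i$. Joining queue $i$ and staying succeeds with probability $p_i=F_i(T)$. A tenant that sees the backlogs once can therefore achieve
\[
p=\max_i p_i .
\]
The Markov estimate of $W_i(n)$ is $n/\mu_i$. Its normalized error is
\[
\eta(n)=\max_i\frac{\E|Y_i(n)|}{n},
\]
which tends to zero by the law of large numbers in $L^1$.

\subsection{Model of the Experience: Arbitrary Causal Feeds}
Let $\xi$ consist of the arrival times and sizes of all non-initial jobs, together with any training data and random seeds. We assume that $\xi$ is independent of $(X_{i,l})$.

A policy is a measurable rule that may use $T$, the backlogs and all model parameters. It is \emph{causal} if, for every $t$, its trajectory on $[0,t]$ is determined by $\xi$ and by the sizes of the initial jobs that have entered service by time $t$. This class contains every policy driven by observed queue histories, including the Markov and actor--critic policies of \cite{KHS}. It even allows the feed to know all future arrivals.

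Let $V$ be the supremum of the success probability over causal policies. Then $1-V$ is the least achievable reneging probability.

\begin{proposition}[When reneging is inevitable]\label{prop}
For all backlogs and all $T$,
\[
p\le V\le1-\prod_i(1-p_i).
\]
Hence the reneging probability tends to one under all policies if and only if $p\to0$. For fixed $T$ this happens whenever all backlogs tend to infinity.

If instead $K=2$, $n_1=n\to\infty$, and $n_2=m$ and $T$ are fixed, then $V\to\Pr\{W_2(m)\le T\}$. This limit is attained by moving at entry to the queue with the smaller estimate, for any estimates $\widehat W_1(n),\widehat W_2(m)$ with $|\widehat W_1(n)-W_1(n)|/n\to0$ in probability.
\end{proposition}
For M/M/1 queues the last limit is positive. So the conclusion of \cite{KHS} requires both backlogs to grow, unless a jockey is charged the full wait of the queue it leaves.

\textit{Proof 1: See Appendix.}

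The two bounds in Proposition~\ref{prop} can be far apart. For $K=2$ and $p_1=p_2=1/2$ they are $1/2$ and $3/4$. The main theorem says that the lower bound is asymptotically exact. Define
\[
\Delta(n)=\sup\{V-p:\ T>0,\ \text{at most one of }n_1,\dots,n_K\text{ is below }n\}.
\]
For two queues, one backlog is at least $n$, while the other backlog and the patience are arbitrary. Also define
\[
\gamma(r)=\begin{cases}(r-1)/(2r),&1<r\le2,\\ (2r-3)/4,&2\le r\le5/2,\\ 1/2,&r\ge5/2.\end{cases}
\]

\begin{theorem}[Uniform robustness to information models, with sharp rates]\label{main}
\leavevmode
\begin{enumerate}
\item[(i)] With no further assumption, $\Delta(n)\le C\sqrt{\eta(n)}$. In particular, $\Delta(n)\to0$.
\item[(ii)] If $r>1$ and $\E X_i^r<\infty$ for all $i$, then $\Delta(n)\le Cn^{-\gamma(r)}$.
\item[(iii)] If all variances are finite, then $\Delta(n)\ge cn^{-1/2}$. Thus $\Delta(n)=\Theta(n^{-1/2})$ in every system with finite moments of order $5/2$.
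\item[(iv)] For every $r\in(1,5/2)$, every $K\ge2$ and all positive arrival rates, there are service laws with finite $r$th moments such that
\[
\limsup_{n\to\infty}n^{\gamma'}\Delta(n)=\infty\qquad\text{for every }\gamma'>\gamma(r).
\]
\end{enumerate}
\end{theorem}
Early observations reveal little about a long sum of service times, and a late jockey lands behind too many new arrivals. Under heavy tails, the risk in one queue can come from a single huge job. Joining that queue late then costs almost nothing, so the tenant can afford to watch another queue for longer. This produces the slower rates in (iv).

Since the upper bounds are uniform in $T$, they also hold, by conditioning, for an independent random patience that the tenant learns at entry.

\textit{Proof 2: See Appendix.}

\section{Results for Practical Feeds}\label{sec:results}
Theorem~\ref{main} limits what any feed can achieve. We now ask which simple feeds attain that limit. Let $K=2$, assume finite variances, and put $v_i=\mu_i\Var X_i$. For M/M/1 this is $1/\mu_i$. Let $\Phi$ be the standard normal distribution function.

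A \emph{one-report feed} is a fixed family of real random variables $\widehat W_i(k)$ that are functions of $\xi$. It reports $\widehat W_i(n_i)$ at entry. The \emph{score rule} joins a queue that maximizes
\[
\bigl(T-\widehat W_i(n_i)\bigr)/\sqrt{v_i}
\]
and stays there. This is Roy's safety-first criterion \cite{Roy} in the present setting. The \emph{loss} of a rule is $V$ minus its success probability.

\begin{corollary}[Required accuracy]\label{cor}
Let $\max(n_1,n_2)\to\infty$.
\begin{enumerate}
\item[(a)] If $(\widehat W_i(k)-k/\mu_i)/\sqrt k\to0$ in probability for $i=1,2$, the loss of the score rule tends to zero, uniformly in $T$ and the smaller backlog.
\item[(b)] Let $\widehat W_1(k)=k/\mu_1+\kappa\sqrt k$ with $\kappa>0$, and let $\widehat W_2(k)=k/\mu_2$. Along some sequence of instances, the loss of the score rule tends to $2\Phi\bigl(\tfrac{\kappa}{3}\sqrt{\mu_1/v_1}\bigr)-1$.
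\item[(c)] Along some sequence of instances, the loss of joining the queue with the smaller mean wait and staying tends to $\max_x|\Phi(x/\sqrt{v_1})-\Phi(x/\sqrt{v_2})|$.
\end{enumerate}
\end{corollary}
\textit{Proof 3: See Appendix.}

The feed in (b) has sublinear error, yet its loss is arbitrarily close to one when $\kappa$ is large. For M/M/1 queues the loss in (c) is positive exactly when the rates are unequal. It is about $0.16$ when $\mu_2=4\mu_1$.

Neither causality nor positive arrival rates can be dropped from Theorem~\ref{main}. Take two queues with $p_1,p_2\to1/2$. A feed that reveals $W_1$ and $W_2$ at entry yields success probability $3/4+o(1)$. If $\lambda_2=0$, so does waiting in queue~1 and moving when queue~2 empties.

\section{Conclusion and Outlook}\label{sec:end}
At large backlogs, one accurate snapshot is almost as useful as continuous telemetry with unlimited jockeying, whatever the patience. The remaining advantage is of order $n^{-1/2}$ for light-tailed jobs and can be polynomially larger for heavy-tailed ones. These results concern one strategic tenant and a fixed number of independent queues. We have not determined the leading constant in $\Delta(n)$, nor treated systems in which all tenants jockey.

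\section*{Appendix}
Let $H_i(t)$ be the work brought to queue $i$ by arrivals in $(0,t]$. Suppose that the request makes its last join at time $\tau\ge0$, to queue $i$. All initial jobs of that queue and all its arrivals up to $\tau$ are served first. Hence
\begin{equation}\label{path}
\text{success}\quad\Longrightarrow\quad W_i+H_i(\tau)\le T.
\end{equation}

\subsection*{Proof 1: Proposition~\ref{prop}}
Staying in the best queue gives $V\ge p$. By \eqref{path}, success implies one of the independent events $\{W_i\le T\}$. This gives the upper bound, and hence $p\le V\le Kp$. For fixed $T$, we have $p_i\to0$ as $n_i\to\infty$.

In the last setting $p_1\to0$, so both bounds tend to $p_2$. Also $\widehat W_1(n)\to\infty$ in probability, so the comparison selects queue~2 with probability tending to one. \qed

\subsection*{Proof 2: Theorem~\ref{main}}
\noindent\textbf{Standard tools.} We use the following facts about i.i.d.\ sums.
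\begin{enumerate}
\item[(T1)] \emph{Kolmogorov--Rogozin inequality} \cite{Petrov}. For all $x$, all $y\ge0$ and all $k\ge1$, $\Pr\{x\le W_i(k)\le x+y\}\le C(1+y)/\sqrt k$.
\item[(T2)] \emph{Von Bahr--Esseen and Marcinkiewicz--Zygmund inequalities} \cite{Petrov}. If $r>1$ and $\E X_i^r<\infty$, then $\E|Y_i(k)|^r\le Ck^{\max(1,r/2)}$.
\item[(T3)] \emph{Local lower bound.} If the variance is finite, there is a constant $y_*$ such that, for all large $k$,
\[
\Pr\{x-y<Y_i(k)\le x\}\ge cy/\sqrt k
\]
whenever $y\ge y_*$ and $(x-y,x]\subset[-\sqrt k,\sqrt k]$. This follows by summing the lattice or non-lattice local limit theorem \cite[Sec.~3.5]{Durrett} over intervals of fixed length.
\item[(T4)] \emph{Non-uniform Berry--Esseen inequality of Bikelis} \cite{Bikelis}. If $\E X_i^r<\infty$ with $2<r\le3$, then for all $z$ and $k\ge1$,
\[
\bigl|\Pr\{Y_i(k)\le z\sqrt{k\Var X_i}\}-\Phi(z)\bigr|\le Ck^{1-r/2}(1+|z|)^{-r}.
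\]
\end{enumerate}
Chernoff's bound for lower tails of nonnegative variables needs only a finite mean. It gives
\begin{equation}\label{chernoff}
\Pr\Bigl\{W_i(k)\le\frac{k}{2\mu_i}\Bigr\}\le e^{-ck},\qquad
\Pr\Bigl\{H_i(t)\le\frac{\lambda_it}{2\mu_i}\Bigr\}\le e^{-ct}.
\end{equation}
Since $Y_i(k)$ is a martingale and $Y_i(k)/k$ is a reverse martingale, $k\eta(k)$ is nondecreasing and $\eta(k)$ is nonincreasing. By (T1), $\E|Y_i(k)|\ge c\sqrt k$. In particular $\eta(k)\ge c/\sqrt k$.

\medskip\noindent\textbf{Reduction for the upper bounds.}
We may assume that $n$ is large. Errors of order $\eta(n)$ or $n^{-1/2}$ are acceptable in (i), and by (T2) they are acceptable in (ii) as well.

Suppose that $T<n/(2\max_i\mu_i)$. By \eqref{chernoff}, $p_i\le e^{-cn}$ for all but at most one $i$. Proposition~\ref{prop} then gives $V-p\le Ke^{-cn}$. So assume $T\ge cn$.

If $n_i\le\mu_iT/2$ for some $i$, Markov's inequality gives
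\[
V-p\le1-p_i\le2\E|Y_i(n_i)|/T\le C\eta(n).
\]
Otherwise, replace $n_i$ by $\min(n_i,\lceil2\mu_iT\rceil)$ in the definitions of $W_i$, $F_i$ and $p$, leaving the actual system unchanged. Then \eqref{path} remains true, and $p$ increases by at most $e^{-cT}$. We may thus assume $cT\le n_i\le CT$ for all $i$. It follows that
\[
b:=\max_i\E|Y_i(n_i)|\quad\text{satisfies}\quad c\sqrt T\le b\le CT\eta(n).
\]

Put $\eps=\min(p,1-p)$. By \eqref{path}, $V\le\min(1,Kp)$, so $V-p\le K\eps$. We may therefore assume $\eps\ge C_0/\sqrt T$ for a large constant $C_0$.

We next relax the deadlines so that all queues look equally good. Define
\[
x_i=\sup\{x:F_i(x)\le p\}\ge T,\qquad E_i=\{W_i\le x_i\},\qquad q_i=\Pr(E_i).
\]
By (T1), every atom of $W_i$ has mass at most $C/\sqrt T$. Hence
\begin{equation}\label{quant}
p\le q_i\le p+C/\sqrt T,\qquad \eps/2\le\min(q_i,1-q_i)\le2\eps,\qquad \Pr\{W_i\ge x_i\}\ge\eps .
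\end{equation}
Let $d=\max_i(x_i-\E W_i)^+$. The last inequality and Markov's inequality give $d\le b/\eps$.

Fix a causal policy. For $k\ge1$ put
\[
\sigma_k=\min_iW_i(k),\qquad h_k=\min_iH_i(\sigma_k),
\]
and let $\G_k$ be generated by $\xi$ and all $X_{i,l}$ with $l\le k$. No initial job of index above $k$ enters service before $\sigma_k$. So $\sigma_k$, $h_k$ and the trajectory on $[0,\sigma_k)$ are $\G_k$-measurable. By \eqref{chernoff}, there is a constant $a>0$ with
\begin{equation}\label{arr}
\Pr\{h_k<ak\}\le Ce^{-ck}.
\end{equation}

\begin{lemma}[Late moves rarely succeed]\label{late}
Let $G(k)=\bigcup_i\{W_i\le x_i-ak\}$. If $h_k\ge ak$, the request moves at or after $\sigma_k$, and it succeeds, then $G(k)$ occurs. Moreover,
\[
\Pr(G(k))\le2K\cdot2^{-(ak-d)/(3b)}.
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{path} and $x_i\ge T$.

The walk $-Y_i(l)$, $l\le n_i$, has upward steps of at most $1/\mu_i\le b$. By Doob's inequality it reaches $2b$ with probability at most $1/2$. When it first does so, it is below $3b$. By the strong Markov property it reaches $3jb$ with probability at most $2^{-j}$. Thus $\Pr\{W_i\le\E W_i-y\}\le2\cdot2^{-y/(3b)}$ for all $y$. Take $y=ak-d$ and sum over $i$.
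\end{proof}

The next lemma applies the entropy argument used by Csisz\'ar \cite{Csiszar} for conditional limit theorems.

\begin{lemma}[Early observations reveal little]\label{ent}
Let $E$ be an event determined by $(W_1,\dots,W_K)$, with probability $q\in(0,1)$. For both $u=q$ and $u=1-q$,
\[
\E\bigl|\Pr(E\mid\G_k)-q\bigr|\le Cu\sqrt{k\log(1/u)/T}.
\]
\end{lemma}
\begin{proof}
By taking complements it suffices to treat $u=q$. Let $\nu=\min_in_i\ge cT$. If $k>\nu$, use that the left side is at most $2q(1-q)\le2q\sqrt{\log(1/q)}$.

If $k\le\nu$, form $\lfloor\nu/k\rfloor\ge\nu/(2k)$ disjoint groups, each containing $k$ of the first $\nu$ jobs of every queue. The groups are independent with a common law $P_k$. Given $E$, they have a common law $Q_k$, by symmetry. Conditioning on $E$ costs relative entropy $\log(1/q)$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Therefore
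\[
D(Q_k\|P_k)\le(2k/\nu)\log(1/q).
\]
By Bayes' formula and the independence of $\xi$, the left side of the lemma equals $q\int|dQ_k/dP_k-1|\,dP_k$. By Pinsker's inequality this is at most $q\sqrt{2D(Q_k\|P_k)}$.
\end{proof}

Write $Z_i(k)=\Pr(E_i\mid\G_k)$, and let $I(k)$ be the queue occupied just before $\sigma_k$. Since $I(k)$ is $\G_k$-measurable, Lemma~\ref{ent} and \eqref{quant} give
\begin{equation}\label{early}
\Pr(E_{I(k)})\le\max_iq_i+\sum_i\E|Z_i(k)-q_i|
\le p+\frac{C}{\sqrt T}+C\eps\sqrt{\frac{k\log(2/\eps)}{T}}.
\end{equation}
Given an integer $k_0$, we put $k_j=2^jk_0$. \emph{Block} $0$ is $[0,\sigma_{k_0})$, and block $j\ge1$ is $[\sigma_{k_{j-1}},\sigma_{k_j})$.

\medskip\noindent\textbf{Part (i): finite means.}
Take $k_0=\lceil Ab/\eps\rceil$ for a large constant $A$. By Lemma~\ref{late} and $d\le b/\eps$,
\[
g_j:=\Pr(G(k_{j-1}))\le2K\cdot2^{-(aA2^{j-1}-1)/(3\eps)}\le4^{-j}\eps\qquad(j\ge1).
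\]
Let $I=I(k_0)$. Let $B_j\in\G_{k_j}$ be the event that the first move after block $0$ falls in block $j$. By \eqref{arr}, outside an event of probability at most $Ce^{-ck_0}\le Ce^{-c\sqrt T}$ we have $h_{k_j}\ge ak_j$ for all $j$. In that case,
\begin{equation}\label{first}
\one_{\rm success}\le\one_{E_I}+\sum_{j\ge1}\one_{B_j}\bigl(\one_{G(k_{j-1})}-\one_{E_I}\bigr).
\end{equation}
The right side is always $0$ or $1$, because the $B_j$ are disjoint. By \eqref{early} and the boundedness of $\eps\log(2/\eps)$, we have $\Pr(E_I)\le p+C\sqrt{b/T}$.

Put $U_j=\Pr(G(k_{j-1})\mid\G_{k_j})$. The $j$th summand in \eqref{first} has expectation at most $\sum_i\E(U_j-Z_i(k_j))^+$. Since $g_j\le q_i$ and $Z_i(k_j)\ge0$,
\[
(U_j-Z_i(k_j))^+\le|U_j-g_j|+(g_j-Z_i(k_j))^+\le|U_j-g_j|+\frac{g_j}{q_i}|Z_i(k_j)-q_i|.
\]
If $g_j=0$ this vanishes almost surely. Otherwise Lemma~\ref{ent} bounds its expectation by
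\[
Cg_j\sqrt{k_j\log(1/g_j)/T}\le C\sqrt{g_jk_j/T}\le C2^{-j/2}\sqrt{b/T}.
\]
Summing over $j$ gives $V-p\le C\sqrt{b/T}\le C\sqrt{\eta(n)}$. This proves (i).

\medskip\noindent\textbf{Part (ii): finite $r$th moments.}
For $r\le2$, (T2) gives $\eta(n)\le Cn^{1/r-1}$, and (i) applies. For $r>5/2$, use the case $r=5/2$. So let $2<r\le5/2$. Then $b\le C\sqrt T$. Put
\[
\delta=T^{1-r/2},\qquad z_i=\frac{x_i-\E W_i}{\sqrt{\Var W_i}},\qquad k^*=\bigl\lceil A(d+\sqrt T\log T)\bigr\rceil .
\]
For a large constant $A$, Lemma~\ref{late} and \eqref{arr} give
\begin{equation}\label{verylate}
\Pr\{\text{success, with a move at or after }\sigma_{k^*}\}\le C/T.
\end{equation}
We distinguish two cases according to the size of $\eps$.

\smallskip\noindent\emph{Tail case: $\eps\le\delta/\log T$.}
If $z_i\ge\log T$, then $\Phi(-z_i)\le\eps/2$. By \eqref{quant} and (T4), we then have $\eps\le C\delta z_i^{-r}$, and so $z_i\le C\delta/\eps$. Thus $k^*\le C\sqrt T(\log T+\delta/\eps)$. Since $\log(2/\eps)\le C\log T$,
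\[
\frac{\eps^2k^*\log(2/\eps)}{T}\le\frac{C(\eps^2\log^2T+\eps\delta\log T)}{\sqrt T}\le\frac{C\delta^2}{\sqrt T}.
\]
Now \eqref{early} and \eqref{verylate} give $V-p\le CT^{-1/2}+C\delta T^{-1/4}\le CT^{-\gamma(r)}$, as required.

\smallskip\noindent\emph{Central case: $\eps>\delta/\log T$.}
We show in four steps that $V-p\le C/\sqrt T$. All $o(\cdot)$ terms are uniform as $T\to\infty$.

\smallskip\noindent\emph{Step 1: the tails at $x_i$ are Gaussian.}
Let $\omega_i=\delta(1+|z_i|)^{-r}$. By (T4),
\[
|\min(q_i,1-q_i)-\Phi(-|z_i|)|\le C\omega_i .
\]
If $\Phi(-|z_i|)\ge\sqrt\delta$, this gives $\eps\ge c\sqrt\delta$, so $\omega_i=o(\eps)$. Otherwise $|z_i|\ge c\sqrt{\log T}$, and $\omega_i\le C\delta(\log T)^{-r/2}=o(\eps)$ because $r>2$. In both cases,
\begin{equation}\label{gauss}
\omega_i=o(\eps),\qquad \eps/3\le\Phi(-|z_i|)\le3\eps,\qquad |z_i|\le C\sqrt{\log T}.
\end{equation}
In particular, $k^*\le C\sqrt T\log T$. For $k<n_i$, define
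\[
R_{i,k}(x)=\Pr\{W_i(n_i-k)+k/\mu_i\le x\}.
\]
This is the distribution function of $W_i-Y_i(k)$, which is independent of $\G_k$. Hence
\begin{equation}\label{cond}
\Pr(W_i\le x\mid\G_k)=R_{i,k}(x-Y_i(k)),\qquad F_i(x)=\E R_{i,k}(x-Y_i(k)).
\end{equation}

\smallskip\noindent\emph{Step 2: the cost of a move.} We claim that
\begin{equation}\label{cost}
F_i(x_i-y)\le q_i-c\eps y/\sqrt T\qquad(y_*\le y\le\sqrt T).
\end{equation}
Let $u=2+|z_i|$ and $k=\lfloor n_i/u^2\rfloor$, so that $cT/\log T\le k\le n_i/4$. When $W_i-Y_i(k)$ is standardized, the interval $(x_i-\sqrt k,x_i]$ becomes an interval of length at least $c/u$ whose points lie within $C/u$ of $z_i$. Its Gaussian mass is at least $ce^{-z_i^2/2}/u\ge c\Phi(-|z_i|)$. By (T4) and \eqref{gauss},
\[
R_{i,k}(x_i)-R_{i,k}(x_i-\sqrt k)\ge c\eps-C\omega_i\ge c\eps/2 .
\]
Condition on a value of $W_i-Y_i(k)$ in this interval. By (T3), the event $\{x_i-y<W_i\le x_i\}$ then has probability at least $c\min(y,\sqrt k)/\sqrt k\ge cy/\sqrt T$. This proves \eqref{cost}.

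\smallskip\noindent\emph{Step 3: the effect of observations.}
Let $w=\sqrt T/\log T$, $k\le2k^*$ and $S=W_i-Y_i(k)$. We use the usual splitting of a sum into halves. Write $S=S'+S''$, where $S'$ and $S''$ are independent and each contains at least $cT$ of the summands.

Let $\pi=\Pr\{S\ge x\}$, and suppose $0<\pi<1$. Choose $v$ with $\Pr\{S'>v\}\le\sqrt\pi\le\Pr\{S'\ge v\}$. Independence gives $\Pr\{S''\ge x-v\}\le\sqrt\pi$. If $S\ge x$, then $S'>v$ or $S''\ge x-v$. In either event, apply (T1) to the other half. This gives
\[
\Pr\{x\le S\le x+1\}\le C\sqrt{\pi/T},
\]
which is also true for $\pi\in\{0,1\}$. By symmetry, the same bound holds with $\pi=\Pr\{S\le x+1\}$.

For $|x-x_i|\le3w$, the standardized values of $x$ and $x+1$ are $z_i+O(1/\log T)$. By (T4) and \eqref{gauss}, one of the two choices of $\pi$ is then at most $C\eps$. Summing over unit intervals,
\[
|R_{i,k}(x)-R_{i,k}(x')|\le C\sqrt{\eps/T}\,(1+|x-x'|)\qquad(x,x'\in[x_i-2w,x_i+2w]).
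\]
Now compare both expressions in \eqref{cond} with $R_{i,k}(x)$, and use $\E|Y_i(k)|\le C\sqrt k$. For deterministic $x$ and $\G_k$-measurable $x'$, both in $[x_i-w,x_i]$, we obtain
\begin{equation}\label{sens}
\begin{split}
|\Pr(W_i\le x'\mid\G_k)-F_i(x)|\le{}&C\sqrt{\eps/T}\,\bigl(|Y_i(k)|+\sqrt k+|x-x'|\bigr)\\
&+\one\{|Y_i(k)|>w\}+\Pr\{|Y_i(k)|>w\}.
\end{split}
\end{equation}

\smallskip\noindent\emph{Step 4: summing over blocks.}
Now take $k_0=\lceil A'/\eps\rceil$, where the constant $A'$ ensures $ak_0\ge y_*$. Then $k_0\le CT^{1/4}\log T<k^*$. Let $J$ be the least index with $k_J\ge k^*$. Fix $\beta$ with $r/(2r-2)<\beta<1$. Put $y_0=y_0'=0$ and
\[
y_j=ak_02^{\beta(j-1)},\qquad y_j'=\min(y_j,h_{k_{j-1}})\qquad(1\le j\le J).
\]
For these $j$ and large $T$,
\[
y_*\le y_j\le Ck_0^{1-\beta}k_J^\beta\le CT^{(1+\beta)/4}\log T\le w.
\]
Let $\Gamma=\sum_{j=1}^J(y_j-y_j')$. Since $y_j\le ak_{j-1}$, \eqref{arr} gives
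\[
\|\Gamma\|_r\le C\sum_{j\ge0}k_je^{-ck_j/r}\le C.
\]

Write $I_j=I(k_j)$. Let $M_j$ be the event that block $j$ contains a move. Let $L_j$ be the largest $l\in\{1,\dots,j\}$ for which $M_l$ occurs, with $L_j=0$ if there is none. These objects are $\G_{k_j}$-measurable. Define
\[
\zeta_j=\one\{W_{I_j}\le x_{I_j}-y'_{L_j}\}-F_{I_j}(x_{I_j}-y_{L_j}).
\]
By \eqref{path}, success without a move at or after $\sigma_{k_J}$ implies the event in $\zeta_J$. Also, $\zeta_j=\zeta_{j-1}$ outside $M_j$. Together with \eqref{verylate}, this gives
\begin{equation}\label{tele}
\Pr(\text{success})\le\frac CT+\E F_{I_J}(x_{I_J}-y_{L_J})+\E\zeta_0+\sum_{j=1}^J\E\bigl[\one_{M_j}(\zeta_j-\zeta_{j-1})\bigr].
\end{equation}

The cost of the last move pays for all earlier blocks. Indeed, $\eps y_l\ge c2^{\beta l}$ for $l\ge1$, and $\sum_{j=1}^J2^{\beta j}\one_{M_j}\le C2^{\beta L_J}\one\{L_J\ge1\}$. So \eqref{cost} and \eqref{quant} give
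\begin{equation}\label{pay}
F_{I_J}(x_{I_J}-y_{L_J})\le p+\frac{C}{\sqrt T}-\frac{c}{\sqrt T}\sum_{j=1}^J2^{\beta j}\one_{M_j}.
\end{equation}

For $l\le j$, apply \eqref{sens} to each possible value of $(I_l,L_l)$. This gives $|\E(\zeta_l\mid\G_{k_j})|\le D_j/\sqrt T+D_j'$, where
\[
D_j=C\sqrt\eps\Bigl(\sum_i|Y_i(k_j)|+\sqrt{k_j}+\Gamma\Bigr),\qquad
D_j'=\sum_i\bigl(\one\{|Y_i(k_j)|>w\}+\Pr\{|Y_i(k_j)|>w\}\bigr).
\]
By (T2), $\|D_j\|_r\le C\sqrt{\eps k_j}\le C2^{j/2}$. By (T2) and Markov's inequality,
\[
\sum_{j=0}^J\E D_j'\le Ck_J^{r/2}w^{-r}\le CT^{-r/4}(\log T)^{3r/2}\le C/\sqrt T.
\]
In particular, $\E\zeta_0\le C/\sqrt T$.

Insert \eqref{pay} into \eqref{tele}, and condition the $j$th summand on $\G_{k_j}$. Using $(u-v)^+\le u^r/v^{r-1}$ for $u\ge0$ and $v>0$, we get
\[
\sqrt T\,\bigl(\Pr(\text{success})-p\bigr)\le C+\sum_{j=1}^J\E\bigl(2D_j-c2^{\beta j}\bigr)^+\le C+C\sum_{j\ge1}2^{j(r/2-\beta(r-1))}.
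\]
The series converges by the choice of $\beta$. Since $T\ge cn$, this proves (ii).

\medskip\noindent\textbf{Part (iii): a lower bound for all laws of finite variance.}
Here and in (iv) we use only queues 1 and 2. Any other queue receives a backlog so large that its $p_i$ is below $1/4$.

Let $T\to\infty$ and $n_1=\lfloor\mu_1T\rfloor$, so that $p_1\to1/2$. Let $n_2$ be the least integer for which $p_2\le p_1$. The central limit theorem gives $n_2=\mu_2T+o(\sqrt T)$. Conditioning on the last job and applying (T1),
\[
0\le p_1-p_2\le\Pr\{W_2(n_2-1)\le T<W_2(n_2)\}\le C/\sqrt T.
\]
Take constants $A\ge1$ and $t>4A^2$, to be chosen in this order. Put
\[
l_1=\lfloor\mu_1(t-A\sqrt t)\rfloor,\qquad l_2=\lceil\mu_2(t+A\sqrt t)\rceil,\qquad
B=\{W_1(l_1)>t,\ W_2(l_2)\le t,\ H_2(t)=0\}.
\]
For large $t$ we have $\Pr(B)>0$, by independence and the central limit theorem. This probability does not depend on $T$.

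Consider the causal policy that starts in queue~1 and moves to queue~2 at time $t$ exactly when $B$ occurs. Given $B$, staying succeeds with probability at most $R_{1,l_1}(T-A\sqrt t)$. After moving, service starts at time $\max(t,W_2)$. So, given $B$, moving succeeds with probability at least $R_{2,l_2}(T+A\sqrt t)$.

By \eqref{cond} and (T1), $|R_{i,l_i}(T)-p_i|\le C\sqrt{t/T}$. Since $T-n_i/\mu_i=o(\sqrt T)$, (T3) applies once $A\sqrt t\ge y_*$ and $T$ is large. It gives
\[
R_{2,l_2}(T+A\sqrt t)-R_{1,l_1}(T-A\sqrt t)\ge(cA-C)\sqrt{t/T},
\]
where $c$ and $C$ do not depend on $A$ or $t$. Choose $A$ with $cA-C\ge1$, and then fix a large $t$. We obtain $V-p\ge\Pr(B)/\sqrt T$ for all large $T$. Taking $T$ to be a large constant multiple of $n$ proves (iii).

\medskip\noindent\textbf{Part (iv): optimality of the exponents.}
Let $X_i$ be exponential with mean one for $i\ne2$. Let $X_2=U+\Lambda$, where $U$ is uniform on $[1,2]$ and $\Lambda$ is independent of $U$. With $a_\ell=2^{\ell!}$, set
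\[
\Pr\{\Lambda=a_\ell\}=2^{-\ell}a_\ell^{-r}\quad(\ell\ge1),
\]
and let $\Lambda=0$ otherwise. Then $\E\Lambda^r=1$.

Fix $1<s<\min(r,2)$. Let $\ell\to\infty$, and write $L=a_\ell$ and $n_2=m=\lfloor L^s\rfloor$. Call a quantity \emph{negligible} if it is smaller than every negative power of $L$. Call a job \emph{big} if its $\Lambda$ is at least $L$. A job is big with probability $q=L^{-r-o(1)}$, so $mq\to0$.

\smallskip\noindent\emph{Choice of the instance.}
The variable $X'=U+\Lambda\one\{\Lambda<L\}$ is at most $2+a_{\ell-1}=L^{o(1)}$. Put $M=m\E X'$, so that $m\le M\le Cm$. By Hoeffding's inequality, a sum of $m$ copies of $X'$ is within $L/8$ of $M$, except with probability at most $2\exp(-L^{2-s-o(1)})$.

Outside this negligible event, for every $x\in[M+L/4,M+3L/4]$, we have $W_2>x$ exactly when some initial job is big. Uniformly on this interval, therefore,
\begin{equation}\label{flat}
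1-F_2(x)=1-(1-q)^m+\text{negligible}\sim mq .
\end{equation}

Let $n_1=\lfloor M+5L/8\rfloor\ge m$. By Chernoff's bound, $F_1(M+L/2)$ and $1-F_1(M+3L/4)$ are negligible. Both $F_1$ and $F_2$ are continuous. So there is $T\in[M+L/2,M+3L/4]$ with
\[
p_1=p_2=1-\eps,\qquad\eps\sim mq .
\]

\smallskip\noindent\emph{Joining queue 2 late is almost free.}
Let $t=L/(8+8\lambda_2\E X_2)$. A request that joins queue~2 at time $t$ reaches the server by time $t+W_2+H_2(t)$. A big job arrives by time $t$ with probability at most $\lambda_2tq$.

The work of the other arrivals is compound Poisson, with jumps at most $L^{o(1)}$ and variance at most $L^{1+o(1)}$. By Bernstein's inequality, it exceeds $\lambda_2t\E X_2+L/8$ with negligible probability. If neither event occurs, then $t+H_2(t)\le L/4$. By \eqref{flat} at $x=T-L/4$, the probability $\eps'$ of failing after this move satisfies
\[
\eps'\le\eps+C\eps t/m .
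\]

\smallskip\noindent\emph{Watching queue 1 is informative.}
Let $N$ be the unit-rate Poisson process with interarrival times $X_{1,1},X_{1,2},\dots$ Staying in queue~1 fails on the event $D=\{N(T)<n_1\}$. Since $\Pr(D)=\eps\to0$, the central limit theorem gives $n_1\le T-\sqrt T$ for large $L$.

Let $B=\{N(t)\le t\}$. This event is observable at time $t$, and on it the request is still waiting, because $t<n_1$. Given $N(T)$, the count $N(t)$ is binomial with parameters $N(T)$ and $t/T$. The Berry--Esseen inequality therefore gives
\[
\Pr(B\mid D)\ge\Pr\bigl\{\mathrm{Bin}(\lfloor T-\sqrt T\rfloor,t/T)\le t\bigr\}\ge\frac12+c\sqrt{\frac tT}-\frac C{\sqrt t},
\qquad \Pr(B)\le\frac12+\frac C{\sqrt t}.
\]
Here we used that the binomial has mean at most $t-t/\sqrt T$ and variance $(1+o(1))t$.

Start in queue~1, and move at time $t$ exactly when $B$ occurs. Since $B$ is independent of queue~2,
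\[
V-p\ge\Pr(B\cap D)-\Pr(B)\eps'\ge\eps\Bigl(c\sqrt{\frac tT}-\frac C{\sqrt t}-\frac{Ct}m\Bigr).
\]
We have $t\asymp L$ and $T\asymp m\asymp L^s$ with $1<s<2$, so the first term dominates. Hence
\[
\Delta(m)\ge cq\sqrt{mL}=m^{-(2r-1-s)/(2s)-o(1)}.
\]
The service laws do not depend on $s$, and $(2r-1-s)/(2s)\to\gamma(r)$ as $s\uparrow\min(r,2)$. This proves (iv). \qed

\subsection*{Proof 3: Corollary~\ref{cor}}
By Theorem~\ref{main}(i), we may replace $V$ by $p$. The central limit theorem for renewal counts gives, as $T\to\infty$ and uniformly in $n_i$,
\begin{equation}\label{clt}
p_i=\Phi\Bigl(\frac{T-n_i/\mu_i}{\sqrt{v_iT}}\Bigr)+o(1).
\end{equation}

(a) Take any sequence of instances with $n=\max(n_1,n_2)\to\infty$. Both reports differ from the mean waits by $o_{\mathbb P}(\sqrt n)$. The chosen queue $I$ is a function of $\xi$, so the rule succeeds with probability $\E p_I$. By passing to subsequences, it suffices to treat three cases.
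\begin{itemize}
\item Suppose that $T/n$ is bounded away from zero. The scores divided by $\sqrt T$ are within $o_{\mathbb P}(1)$ of the arguments in \eqref{clt}. Since $\Phi$ is Lipschitz, $\E p_I=p-o(1)$.
\item If $T/n\to0$ and both backlogs are of order $n$, then $p\to0$.
\item Suppose that $T$ and the smaller backlog are $o(n)$. The longer queue then has $p_i\to0$, and the rule selects the other queue with probability tending to one.
\end{itemize}
In each case the loss tends to zero.

(b) Put $u=\frac\kappa3\sqrt{\mu_1/v_1}$. Let $T\to\infty$, with
\[
n_1=\lfloor\mu_1(T-u\sqrt{v_1T})\rfloor,\qquad n_2=\lfloor\mu_2(T+u\sqrt{v_2T})\rfloor .
\]
By \eqref{clt}, $p_1\to\Phi(u)$ and $p_2\to\Phi(-u)$. The two scores divided by $\sqrt T$ tend to $-2u$ and $-u$. So the rule selects queue~2, and its loss tends to $2\Phi(u)-1$.

(c) Let $x$ attain the maximum, and take $n_i=\mu_i(T-x\sqrt T)+O(1)$. Then $p_i\to\Phi(x/\sqrt{v_i})$. Choose the bounded corrections so that the queue with the smaller limit has the smaller mean wait. \qed

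\begin{thebibliography}{99}
\bibitem{Koenigsberg} E. Koenigsberg, ``On jockeying in queues,'' \emph{Management Science}, vol.~12, no.~5, 1966.
\bibitem{Survey} A. Kiggundu, B. Han, D. Krummacker and H. D. Schotten, ``Chronicles of jockeying in queuing systems,'' arXiv:2402.11061, 2024.
\bibitem{Whitt} W. Whitt, ``Deciding which queue to join: Some counterexamples,'' \emph{Operations Research}, vol.~34, no.~1, 1986.
\bibitem{Hlynka} M. Hlynka, D. A. Stanford, W. H. Poon and T. Wang, ``Observing queues before joining,'' \emph{Operations Research}, vol.~42, no.~2, pp.~365--371, 1994.
\bibitem{Dehghanian} A. Dehghanian, J. P. Kharoufeh and M. Modarres, ``Strategic dynamic jockeying between two parallel queues,'' \emph{Probability in the Engineering and Informational Sciences}, vol.~30, 2016.
\bibitem{Blanc} J. P. C. Blanc, ``Bad luck when joining the shortest queue,'' \emph{European Journal of Operational Research}, vol.~195, no.~1, pp.~167--173, 2009.
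\bibitem{KHS} A. Kiggundu, B. Han and H. D. Schotten, ``Knowledge vs.\ experience: Asymptotic limits of impatience in edge tenants,'' arXiv:2511.13763, 2025.
\bibitem{DGV} B. C. Dean, M. X. Goemans and J. Vondr\'ak, ``Approximating the stochastic knapsack problem: The benefit of adaptivity,'' \emph{Mathematics of Operations Research}, vol.~33, no.~4, 2008.
\bibitem{Roy} A. D. Roy, ``Safety first and the holding of assets,'' \emph{Econometrica}, vol.~20, no.~3, 1952.
\bibitem{Petrov} V. V. Petrov, \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.
\bibitem{Durrett} R. Durrett, \emph{Probability: Theory and Examples}, 4th ed. Cambridge University Press, 2010.
\bibitem{Bikelis} A. Bikelis, ``Estimates of the remainder term in the central limit theorem,'' \emph{Litovsk. Mat. Sb.}, vol.~6, pp.~323--346, 1966.
\bibitem{Csiszar} I. Csisz\'ar, ``Sanov property, generalized $I$-projection and a conditional limit theorem,'' \emph{Annals of Probability}, vol.~12, no.~3, pp.~768--793, 1984.
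\end{thebibliography}

\end{document}
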